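# On the coercivity assumption in integral action feedback design for conservative systems with input nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Andrieu, Astolfi, Bajodek, Xu and Lou stabilize a dissipative plant followed by an integrator, through a monotone Lipschitz input nonlinearity, with a feedback built on a coercive Lyapunov operator $P$. They leave open whether coercivity is needed. Keeping their other assumptions, we first replace coercivity by a weaker condition. Secondly, for a vibrating string with nonincreasing modal weights, we prove that this condition is necessary for stability to hold for all actuator profiles and nonlinearities. For $P=|A|^{-2\theta}$ the threshold is exactly $\theta=1$. Finally, for skew-adjoint plants and nonlinearities such as the saturation, we show that all injective Lyapunov operators give global asymptotic stability if and only if the frequencies are uniformly separated. Otherwise the optimal general bound on solutions is $o(\sqrt t)$.

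**Index Terms:** Integral action, forwarding, non-coercive Lyapunov functionals, input nonlinearities.

## I. Introduction

Stabilizing an infinite-dimensional system through a nonlinear actuator usually relies on an energy that is equivalent to the squared norm of the state. This is the case in Slemrod's work [2], in its extensions to collocated and passive systems [3], [4], and in the forwarding design of [5]. Forwarding also provides integral action, for exponentially stable plants in [6] and for merely dissipative plants in [1].

The feedback of [1] depends on a solution $P$ of a non-strict Lyapunov inequality. Coercivity of $P$ makes the closed loop $m$-dissipative for an equivalent norm, and the authors ask, after their Theorem 1, whether stability can be reached without this property. The question matters even for a skew-adjoint plant, where choosing $P=|A|^{-2\theta}$ amounts to filtering out high modes in the damping term.

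Existing results on non-coercive functionals do not decide it. Those of Datko [7] and of Mironchenko and Wirth [8] need a dissipation rate that controls the norm of the state, whereas here only one scalar signal is dissipated. The examples in [8], [9] show that general non-coercive functionals can be misleading, but they do not concern this feedback.

In this article, we determine how far coercivity can be relaxed when the input operator is bounded and the other assumptions of [1] are kept.

- Theorem 1 replaces coercivity by an interpolation condition. For skew-adjoint $A$ and $P=|A|^{-2\theta}$, it gives stability when $0\le\theta\le1$ and global asymptotic stability when $0\le\theta<1$.
- Theorem 2 treats skew-adjoint plants with arbitrary injective $P$. If $\psi(s)=\kappa s+O(s^2)$ with $\kappa>0$, a uniform spectral gap gives global asymptotic stability. Without a gap, some choices of $P$ and of the actuator produce unbounded solutions, even for linear $\psi$.
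- Theorem 3 shows that the condition of Theorem 1 is optimal for a string with nonincreasing weights. When it fails, a smooth bounded nonlinearity makes generic solutions unbounded for a generic actuator.

Three ideas are borrowed. Contractions propagate fractional regularity, a principle of nonlinear interpolation [10] recently applied to saturated passive systems in [11]. Under a spectral gap, bounded feedback perturbs the eigenvectors only slightly, see [12]. Finally, long-time instability leads to unbounded orbits by a category argument, as in [13]. Growth of strong norms caused by damping is also known for the Szegő equation [14].

Section II recalls the design. Section III states the abstract results and Section IV proves them. Section V is devoted to the string.

*Notations.* $X$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\mathbb R_+=[0,\infty)$. We set $\mathrm{sat}(s)=\max(-1,\min(1,s))$. A property is *generic* if it holds on a countable intersection of dense open sets.

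## II. Problem statement and preliminaries

Consider the system
$$\dot x=Ax+B\psi(u),\qquad \dot z=Cx,\tag{1}$$
where $A$ generates a $C_0$-semigroup on $X$, $B\in X$, and $C\in\mathcal L(D(A),\mathbb R)$ is admissible.

**Definition 1.** An *input nonlinearity* is a nondecreasing Lipschitz function $\psi:\mathbb R\to\mathbb R$ whose only zero is $0$. Its Lipschitz constant is denoted by $L$.

The next two assumptions are those of [1], with coercivity removed.

**Assumption 1.** The operator $A$ has a compact inverse. The operator $P\in\mathcal L(X)$ is self-adjoint and nonnegative, and $\langle Ax,Px\rangle\le0$ on $D(A)$.

**Assumption 2.** The number $m=CA^{-1}B$ is nonzero. Moreover, $\langle B,Pe^{tA}x\rangle=0$ for all $t\ge0$ implies $x=0$.

Fix $\mu>0$ and let $M=CA^{-1}$. The feedback of [1] is
$$u=-\langle B,Px\rangle+\mu m(z-Mx).\tag{2}$$
We use the state $\xi=(x,w)$, where $w=z-Mx$, with $\|\xi\|^2=\|x\|^2+w^2$. This change of variables is an isomorphism independent of $B$. Define
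$$\|x\|_P^2=\langle Px,x\rangle,\qquad\|\xi\|_V^2=\|x\|_P^2+\mu w^2 .$$
With $F=\mathrm{diag}(A,0)$ and $G=(B,-m)$, the closed loop becomes
$$\dot\xi=F\xi+G\psi(u),\qquad u=-\langle G,\xi\rangle_V,\qquad\xi(0)=\xi_0.\tag{3}$$
We write $\gamma=\|G\|_V$.

The nonlinear term is globally Lipschitz. Hence (3) has a unique global mild solution, which depends continuously on $(B,\xi_0)$ on bounded time intervals. If $x_0\in D(A)$, then $x(t)\in D(A)$ for all $t$, see [15, Ch. 4 and 6].

Under Assumption 1, $e^{tF}$ does not increase $\|\cdot\|_V$. More generally, if $\dot\xi=F\xi+Gv$ with $v$ locally integrable, and $u=-\langle G,\xi\rangle_V$, then
$$\|\xi(t)\|_V^2+2\int_0^tuv\le\|\xi(0)\|_V^2 .\tag{4}$$
This follows by differentiation for smooth data and by density in general. The solutions of (3) therefore satisfy
$$\|\xi(t)\|_V\le\|\xi_0\|_V,\qquad|\psi(u(t))|\le L\gamma\|\xi_0\|_V,\qquad\int_0^\infty u\psi(u)\le\tfrac12\|\xi_0\|_V^2.\tag{5}$$
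Since $\psi$ is monotone, (4) also shows that the $V$-distance between two solutions is nonincreasing. We call this the *contraction property*.

For coercive $P$, it is proved in [1] that all solutions tend to zero and that, for some $k>0$,
$$\|\xi(t)\|\le k\|\xi_0\|\qquad\text{for all }\xi_0\text{ and all }t\ge0.\tag{6}$$
Our objective is to find for which non-coercive $P$ these conclusions remain true.

## III. Main results

### A. A relaxed coercivity condition

Let $D_h=(e^{hA}-I)/h$ for $h>0$, and $D_0=A$.

**Assumption 3.** There are a finite nonnegative Borel measure $\nu$ on $\mathbb R_+$ and a constant $c\ge1$ such that, for all $x\in D(A)$,
$$c^{-1}\|x\|^2\le\|x\|_P^2+\int_{\mathbb R_+}\|D_hx\|_P^2\,d\nu(h)\le c\|x\|^2.\tag{7}$$

Coercivity is the case $\nu=0$. At the other extreme, $\nu=\delta_0$ allows $\|\cdot\|_P$ to be weaker than $\|\cdot\|$ by one derivative.

**Theorem 1 (Stability without coercivity).** *Let $\psi$ be an input nonlinearity and let Assumptions 1 and 3 hold. Then (6) holds. If Assumption 2 also holds, every solution of (3) tends weakly to zero. If in addition $\nu(\{0\})=0$, the origin is globally asymptotically stable.*

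### B. Conservative plants

We say that the plant is in *modal form* if $X=\ell^2(\mathbb C)$, regarded as a real space, and
$$(Ax)_n=i\omega_nx_n,\qquad(Px)_n=p_nx_n,\qquad B=(b_n)\in\ell^2(\mathbb R).$$
Here $0<\omega_1<\omega_2<\dots\to\infty$, and the *weights* $p_n$ are positive and bounded. The operator $C$ is fixed, and $M$ is not identically zero on $\ell^2(\mathbb R)$.

Assumption 1 then holds. Assumption 2 means that $m\neq0$ and that all $b_n$ are nonzero, so it holds for generic $B\in\ell^2(\mathbb R)$.

Every infinite-dimensional skew-adjoint plant satisfying Assumptions 1 and 2 has this form. Indeed, $\|e^{tA}x\|_P$ is nonincreasing and almost periodic, hence constant, so $P$ commutes with $e^{tA}$. Observability from a scalar output makes the eigenvalues simple, and a rotation of each eigenvector makes $b_n$ real.

**Proposition 1.** *In modal form, suppose that $(p_n)$ is nonincreasing and that*
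$$\sup_{j\le n}\ \frac{\omega_j^2p_j}{\omega_n^2p_n}<\infty.\tag{8}$$
*Then Assumption 3 holds. If $(\omega_n^2p_n)$ is unbounded, one can take $\nu(\{0\})=0$.*

For arbitrary weights, the relevant property is the gap condition
$$\inf_n\,(\omega_{n+1}-\omega_n)>0.\tag{9}$$

**Theorem 2 (Arbitrary weights).** *Let the plant be in modal form.*

1. *For every input nonlinearity, every solution of (3) satisfies $\|\xi(t)\|=o(\sqrt t)$.*
2. *Let (9) and Assumption 2 hold. Let $\psi$ be an input nonlinearity with $\psi(s)=\kappa s+O(s^2)$ at $0$, where $\kappa>0$. Then the origin is globally asymptotically stable and, for some $k>0$,*
$$\|\xi(t)\|\le k\big(\|\xi_0\|+\|\xi_0\|^2\big)\qquad\text{for all }\xi_0\text{ and all }t\ge0.\tag{10}$$
3. *Suppose that (9) fails, and let $\vartheta_n\in(0,1]$ tend to zero. There are weights with $\vartheta_n\le p_n\le1$ such that, for every input nonlinearity $\psi$ and generic $B$, the solution is unbounded for generic $\xi_0$.*

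   *Suppose moreover that $\liminf_{s\to0}\psi(s)/s>0$, and let $\rho:\mathbb R_+\to[1,\infty)$ be nondecreasing with $\rho(t)=o(\sqrt t)$. Then, for generic $B$ and $\xi_0$,*
$$\limsup_{t\to\infty}\|\xi(t)\|/\rho(t)=\infty .$$

Item 3 shows that coercivity cannot simply be deleted from the theorems of [1], and that the bound in item 1 is optimal. The instability is caused by the choice of $P$, since the same plant is stabilized with $P=I$. As $\vartheta_n$ may decay arbitrarily slowly, a lower bound such as $\|x\|_P\ge c\|A^{-1}x\|$ cannot replace Assumption 3.

## IV. Proofs

### A. Proof of Theorem 1

We first adapt the observability argument of [1, Lemmas 2 and 3] to the weak topology.

**Lemma 1.** *Under Assumptions 1 and 2, every bounded solution of (3) tends weakly to zero.*

*Proof.* By the contraction property,
$$|u(t+h)-u(t)|\le\gamma\|\xi(h)-\xi_0\|_V.$$
Thus $u$ is uniformly continuous, and (5) gives $u(t)\to0$.

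Suppose that $\xi(t_j)\rightharpoonup\xi_*=(x_*,w_*)$ with $t_j\to\infty$. By Duhamel's formula, $\xi(t_j+t)\rightharpoonup e^{tF}\xi_*$ for each $t\geq0$. Hence
$$\langle B,Pe^{tA}x_*\rangle=\mu mw_*\qquad\text{for all }t\ge0.$$
For each $h\ge 0$, the vector $e^{hA}x_*-x_*$ then has zero output, so it vanishes by Assumption 2. It follows that $x_*\in D(A)$ and $Ax_*=0$. Therefore $x_*=0$, and $w_*=0$ since $m\ne0$. ∎

**Proof of Theorem 1.** For $h>0$, Duhamel's formula gives
$$\frac{\xi(t+h)-\xi(t)}h=(D_hx(t),0)+\frac1h\int_0^he^{(h-s)F}G\psi(u(t+s))\,ds.$$
The $V$-norm of the left-hand side is nonincreasing in $t$. By (5), that of the last term is at most $L\gamma^2\|\xi_0\|_V$. Consequently,
$$\|D_hx(t)\|_P\le\|D_hx_0\|_P+2L\gamma^2\|\xi_0\|_V .\tag{11}$$
If $x_0\in D(A)$, this extends to $h=0$. Squaring, integrating against $\nu$ and using (7), we get
$$c^{-1}\|x(t)\|^2\le2c\|x_0\|^2+\big(1+8L^2\gamma^4\nu(\mathbb R_+)\big)\|\xi_0\|_V^2 .$$
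Since $\mu w(t)^2\le\|\xi_0\|_V^2$, this proves (6) for $x_0\in D(A)$, and then for all data by density. Under Assumption 2, weak convergence follows from Lemma 1. In particular, $w(t)\to0$.

Next, the operator
$$Q_h=\frac1h\int_0^he^{sA}ds=A^{-1}D_h$$
is compact, so $Q_hx(t)\to0$ in norm as $t\to\infty$. By (11), $\|x(t)-Q_hx(t)\|_P\to0$ as $h\to0$, uniformly in $t$. Hence $\|x(t)\|_P\to0$. Since $\|D_hx\|_P\le2\|x\|_P/h$, we also have $\|D_hx(t)\|_P\to0$ for each $h>0$.

Finally, let $\nu(\{0\})=0$. By Fatou's lemma, the upper bound in (7) extends to $X$. The middle term of (7) is then a continuous quadratic form, so the lower bound extends as well. Dominated convergence, justified by (11), gives $\|x(t)\|\to0$. ∎

### B. Proof of Proposition 1

Let $K$ be the supremum in (8), and set
$$f(\lambda)=\inf_j\,p_j^{-1}\big(1+\lambda/\omega_j^2\big),\qquad\lambda\ge0.$$
Treating $j\ge n$ and $j<n$ separately, we find
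$$K^{-1}\le p_nf(\omega_n^2)\le2.$$
The function $f$ is concave and nondecreasing, and $p_1^{-1}\le f(\lambda)\le p_1^{-1}(1+\lambda/\omega_1^2)$. Thus $\varrho=-f''$ is a finite measure on $(0,\infty)$, and for some $\alpha\ge0$,
$$f(\lambda)=p_1^{-1}+\alpha\lambda+\int\min(\lambda,\tau)\,d\varrho(\tau).$$

Let $\nu_\tau$ be the uniform probability measure on $[\tau^{-1/2},2\tau^{-1/2}]$. Then
$$\int\frac{|e^{i\omega h}-1|^2}{h^2}\,d\nu_\tau(h)=\tau\,\Phi\Big(\frac{\omega}{\sqrt\tau}\Big),\qquad\Phi(y)=\int_1^2\frac{4\sin^2(yv/2)}{v^2}\,dv.$$
The function $\Phi$ is continuous and positive on $(0,\infty)$, with $\Phi(y)\sim y^2$ at $0$ and $\Phi(y)\to1$ at infinity. So the left-hand side is comparable to $\min(\omega^2,\tau)$, with absolute constants.

Take $\nu=\alpha\delta_0+\int\nu_\tau\,d\varrho(\tau)$. The middle term of (7) is comparable to $\sum_np_nf(\omega_n^2)|x_n|^2$, hence to $\|x\|^2$. Lastly, $\nu(\{0\})=\alpha\le2/(\omega_n^2p_n)$ for every $n$. ∎

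### C. Proof of Theorem 2

In modal form we use the normalized variables
$$\eta_n=\sqrt{p_n}\,x_n,\quad g_n=\sqrt{p_n}\,b_n,\qquad\eta_0=\sqrt\mu\,w,\quad g_0=-\sqrt\mu\,m,\quad\omega_0=0.$$
Then $\|\xi\|_V^2=\sum_{l\ge0}|\eta_l|^2$ and $\gamma^2=\sum_{l\ge0}g_l^2$, and (3) reads
$$\dot\eta_l=i\omega_l\eta_l+g_l\psi(u),\qquad u=-\sum_{l\ge0}g_l\operatorname{Re}\eta_l.\tag{12}$$

A pair $(B^\circ,\xi^\circ)$ is called *finite* if $MB^\circ\ne0$ and there is an index $n_0$ such that $b_n^\circ\ne0$ for $n\le n_0$ and $b_n^\circ=x_n^\circ=0$ for $n>n_0$. Finite pairs are dense.

**Lemma 2.** *Let $\rho:\mathbb R_+\to[1,\infty)$. Suppose that for every finite pair, every $\varepsilon\in(0,1)$ and every $N>0$, there are $B$, $\xi_0$ and $t$ such that*
$$\|B-B^\circ\|\le2\varepsilon,\qquad\|\xi_0-\xi^\circ\|\le\varepsilon,\qquad\|\xi(t)\|>N\rho(t).$$
*Then, for generic $B$, one has $\limsup_{t\to\infty}\|\xi(t)\|/\rho(t)=\infty$ for generic $\xi_0$.*

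*Proof.* For each integer $N$, the pairs $(B,\xi_0)$ such that $\|\xi(t)\|>N\rho(t)$ for some $t$ form a dense open set. On the intersection of these sets the upper limit is infinite, because solutions are bounded on bounded intervals. We conclude with the Kuratowski–Ulam theorem [16, Ch. 15]: in a product of two separable Banach spaces, a generic set has a generic section above a generic point. ∎

**Proof of item 1.** Since $\psi(u)^2\le Lu\psi(u)$, (5) gives $\psi(u)\in L^2(\mathbb R_+)$. For $t\ge T$,
$$\|x(t)\|\le\|x(T)\|+\|B\|\sqrt t\,\|\psi(u)\|_{L^2(T,\infty)}.$$
As $T$ is arbitrary and $w$ is bounded, the claim follows. ∎

**Proof of item 2.** The assumption on $\psi$ gives a constant $k_0$ such that $|\psi(s)-\kappa s|\le k_0s\psi(s)$ on $\mathbb R$. By (5), the function $e=\psi(u)-\kappa u$ satisfies
$$\|e\|_{L^1(\mathbb R_+)}\le\tfrac12k_0\|\xi_0\|_V^2.$$

For $l\ge1$, put $\eta_{-l}=\overline{\eta_l}$, $\omega_{-l}=-\omega_l$ and $g_{-l}=g_l$. Let $c_0=g_0$ and $c_l=g_l/2$ for $l\ne0$, so that $u=-\sum_{l\in\mathbb Z}c_l\eta_l$. The numbers $a_l=\kappa c_lg_l$ are nonnegative and summable. By (9), the frequencies $\omega_l$, $l\in\mathbb Z$, are at mutual distance at least some $\Delta>0$.

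On the disc $|\lambda-i\omega_n|\le\Delta/2$, define
$$H_n(\lambda)=\sum_{l\ne n}\frac{a_l}{\lambda-i\omega_l}.$$
By dominated convergence, the supremum of $|H_n|$ on this disc tends to zero as $n\to\infty$. For $n$ larger than some $n_1$, we thus have $|H_n|\le1/2$ and $4a_n\le\Delta$. Brouwer's theorem provides a point $\lambda_n$ of the disc with
$$\lambda_n=i\omega_n-\frac{a_n}{1+H},\qquad H=H_n(\lambda_n).$$
If $\operatorname{Re}\lambda_n>0$, then $\operatorname{Re}H\ge0$, which contradicts this identity. Hence $\operatorname{Re}\lambda_n\le0$.

Set
$$Y_n=\sum_{l\ne n}\frac{c_l\eta_l}{\lambda_n-i\omega_l},\qquad\varphi_n=\eta_n-\frac{\kappa g_n}{1+H}Y_n .$$
The series can be differentiated term by term, since $\omega_l/(\lambda_n-i\omega_l)$ is bounded in $l$. From (12),
$$\dot Y_n=\lambda_nY_n+c_n\eta_n+(1+H)u+\frac H\kappa e,$$
and therefore
$$\dot\varphi_n=\lambda_n\varphi_n+\frac{g_n}{1+H}\,e .$$
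It follows that $|\varphi_n(t)|\le|\varphi_n(0)|+2|g_n|\|e\|_{L^1}$. Moreover,
$$|\varphi_n-\eta_n|\le4\kappa\gamma\Delta^{-1}|g_n|\,\|\xi_0\|_V.$$
Dividing by $\sqrt{p_n}$, we obtain a constant $k_1$ such that
$$|x_n(t)|\le|x_n(0)|+k_1|b_n|\big(\|\xi_0\|_V+\|\xi_0\|_V^2\big),\qquad n>n_1,\ t\ge0.$$

The right-hand side is square summable and independent of $t$. The finitely many remaining coordinates are controlled by (5). This proves (10) and shows that every orbit is relatively compact. Lemma 1 then gives convergence in norm. ∎

**Proof of item 3.** Choose an infinite set $J$ of indices, no two of them consecutive, along which $\Delta_j=\omega_{j+1}-\omega_j\to0$. Put $p_{j+1}=\vartheta_{j+1}$ for $j\in J$, and $p_n=1$ for all other $n$.

We verify the hypothesis of Lemma 2. Fix a finite pair and $0<\beta<\varepsilon<1$. For $j\in J$ with $j>n_0$, modify the pair by setting
$$b_j=\beta,\qquad b_{j+1}=\varepsilon,\qquad x_j(0)=\varepsilon .$$
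There is $R>0$, independent of $j$ and $\beta$, such that $\gamma\le R$ and $\|\xi_0\|_V\le R$. Define
$$c_\beta=\min_{|s|=\beta\varepsilon/8}s\psi(s),\qquad T_\beta=2R^2/c_\beta .$$

*The mode $j$ is damped.* We claim that, for large $j$, there is $t_*\le T_\beta$ with $|x_j(t_*)|\le\varepsilon/2$. Suppose not.

By (5), the functions $w$, $x_1,\dots,x_{n_0}$ and $e^{-i\omega_jt}x_j$ have derivatives bounded independently of $j$. The mode $j+1$ contributes at most $R\sqrt{p_{j+1}}$ to $|u|$. Hence, on each interval $[t_0,t_0+2\pi/\omega_j]\subset[0,T_\beta]$, there is a constant $u_0$ such that
$$u(t)=u_0-\beta\operatorname{Re}\big(x_j(t_0)e^{i\omega_j(t-t_0)}\big)+o(1).$$
The error tends to zero as $j\to\infty$, uniformly in $t_0$ and $t$.

On at least a third of this interval, the sinusoidal term has modulus at least $\beta\varepsilon/4$ and its product with $u_0$ is nonnegative. For large $j$, we then have $u\psi(u)\ge c_\beta$ there. Summing over consecutive intervals gives
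$$\frac{R^2}2\ge\int_0^{T_\beta}u\psi(u)\ge\frac{c_\beta}3\Big(T_\beta-\frac{2\pi}{\omega_j}\Big).$$
The right-hand side tends to $2R^2/3$, a contradiction. The claim is proved.

*The mode $j+1$ is amplified.* The control cancels from the equation for $Z=x_{j+1}/\varepsilon-x_j/\beta$:
$$\dot Z=i\omega_{j+1}Z+i\Delta_jx_j/\beta .$$
Thus, for large $j$,
$$|Z(t_*)|\ge\frac{\varepsilon-\Delta_jT_\beta R}{\beta}\ge\frac{3\varepsilon}{4\beta}.$$
Together with the claim, this gives
$$\|\xi(t_*)\|\ge|x_{j+1}(t_*)|\ge\frac{\varepsilon^2}{4\beta}.$$

Since $\beta$ can be arbitrarily small, Lemma 2 applies with $\rho=1$. If $\liminf_{s\to0}\psi(s)/s>0$, then $T_\beta=O(\beta^{-2})$. For $\rho$ as in the statement, we get $\rho(t_*)\le\rho(T_\beta)=o(1/\beta)$, and Lemma 2 applies again. ∎

## V. Optimality for a wave equation coupled with an integrator

### A. The system and the result

We consider the string and the integrator of [1, Section V], with a distributed actuator $b\in L^2(0,1)$ so that the input operator is bounded:
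$$\begin{cases}y_{tt}=y_{\sigma\sigma}+b(\sigma)\psi(u),&\sigma\in(0,1),\\ y(0,t)=y_\sigma(1,t)=0,\\ \dot z=y(1,t).\end{cases}\tag{13}$$
In this section the modes are labelled by the odd positive integers. Let $\omega_n=n\pi/2$ and $e_n(\sigma)=\sqrt2\sin(\omega_n\sigma)$. The coordinates
$$x_n=\langle y_t,e_n\rangle_{L^2}+i\omega_n\langle y,e_n\rangle_{L^2},\qquad b_n=\langle b,e_n\rangle_{L^2}$$
put (13) in modal form, and $\|x\|$ is the energy norm. Here $m=-\int_0^1\sigma b\,d\sigma$, and (2) reads
$$u=-\sum_np_nb_n\langle y_t,e_n\rangle_{L^2}+\mu m\Big(z+\int_0^1\sigma y_t\,d\sigma\Big).$$

Let $\chi$ be smooth, odd and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
$$\psi_*(s)=\sum_{l\ge1}e^{-l!}\chi(l!\,s).$$
This is a bounded, odd, $C^\infty$ input nonlinearity. It is constant on each interval $[2/(l+1)!,\,1/l!]$.

**Theorem 3 (Exact threshold).** *Consider (13) with positive nonincreasing weights. The following statements are equivalent.*

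- *(a) Condition (8) holds.*
- *(b) Assumption 3 holds.*
- *(c) For $\psi=\mathrm{sat}$ and every $b$ satisfying Assumption 2, estimate (6) holds for some $k$.*
- *(d) For every input nonlinearity and every $b$ satisfying Assumption 2, all solutions are bounded.*

*If they fail, then for generic $b$, estimate (6) is false for $\psi=\mathrm{sat}$, and the solution for $\psi=\psi_*$ is unbounded for generic $\xi_0$.*

For $P=|A|^{-2\theta}$, that is $p_n=\omega_n^{-2\theta}$ with $\theta\geq0$, condition (8) holds exactly when $\theta\le1$.

### B. Transfer to a higher harmonic

On a long plateau of $\psi$, a sinusoidal command produces nearly a square wave. Its $d$-th harmonic has relative size $1/d$ and is resonant with another mode of the string. This factor $1/d$ matches the one derivative allowed by Theorem 1. We use the variables of (12).

**Lemma 3.** *Let $j$ and $d\ge3$ be odd, and let $n=dj$. Assume that $g_j=g_n=g>0$ and that $g_l=0$ for all other $l>j$. Let $r>0$ and $a=gr$. Let $\psi$ be an odd input nonlinearity that is constant on $[\delta,a]$, where*
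$$0<200\,d^2(1+4L\gamma^2)\,\delta\le a.\tag{14}$$
*Let $\zeta$ be the state with $\eta_j=ir$ and all other coordinates zero. Then the solution starting from $\zeta$ satisfies $|\eta_n(T)|\ge r/(3d)$ for some $T>0$.*

*Proof.* Put
$$h=\psi(\delta)\le L\delta,\qquad\Lambda=1+4L\gamma^2,\qquad S(t)=\operatorname{sign}(\sin\omega_jt).$$

*An approximate solution.* Let $\tilde\xi$ solve $\dot{\tilde\xi}=F\tilde\xi+GhS$ with $\tilde\xi(0)=\zeta$, and let $\tilde u=-\langle G,\tilde\xi\rangle_V$.

Each function $e^{-i\omega_lt}S(t)$ has period $4$. Its mean is $0$ for $l<j$, including $l=0$. It is $-2i/\pi$ for $l=j$, and $-2i/(\pi d)$ for $l=n$. Its integral over $[0,t]$ differs from $t$ times the mean by at most $4$.

Writing $\tau=2ght/\pi$, we obtain
$$\tilde\eta_j=i(r-\tau)e^{i\omega_jt}+R_j,\qquad\tilde\eta_n=-\frac{i\tau}de^{i\omega_nt}+R_n,\qquad\tilde\eta_l=R_l\quad(l\ne j,n),$$
where $|R_l|\le4|g_l|h$ for every $l$. Therefore $|\tilde u-U|\le4\gamma^2h$, with
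$$U(t)=g\Big[(r-\tau)\sin\omega_jt-\frac\tau d\sin d\omega_jt\Big].$$

Let $T=\pi r/(4gh)$, so that $\tau$ runs from $0$ to $r/2$ on $[0,T]$. Since $|\sin d\phi|\le d|\sin\phi|$, we have $SU\ge0$ and $|U|\le a$ on this interval. The function $u^\sharp=S\max(|U|,\delta)$ thus satisfies
$$\psi(u^\sharp)=hS,\qquad|u^\sharp-\tilde u|\le\Lambda\delta .$$

*Comparison with the true solution.* Apply (4) to $\xi-\tilde\xi$. Since $(\psi(u)-\psi(u^\sharp))(u-u^\sharp)\ge0$,
$$\begin{aligned}\|\xi(T)-\tilde\xi(T)\|_V^2&\le-2\int_0^T\big(\psi(u)-\psi(u^\sharp)\big)(u-\tilde u)\\&\le2\Lambda\delta\int_0^T\big(|\psi(u)|+h\big).\end{aligned}$$
Distinguishing $|u|\le a$ from $|u|>a$ gives $|\psi(u)|\le h+u\psi(u)/a$. By (5), the last integral is at most
$$2hT+\frac{r^2}{2a}=\frac{(\pi+1)r^2}{2a}.$$
With (14), this yields $\|\xi(T)-\tilde\xi(T)\|_V^2\le r^2/(40d^2)$.

Finally, $|R_n|\le4gh\le\Lambda r\delta/a\le r/(200d)$. Hence
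$$|\eta_n(T)|\ge\frac rd\Big(\frac12-\frac1{200}-\frac1{\sqrt{40}}\Big)\ge\frac r{3d}.\qquad∎$$

### C. Proof of Theorem 3

Proposition 1 shows that (a) implies (b), and Theorem 1 shows that (b) implies (c) and (d). Assumption 2 holds for generic $b$. It therefore remains to prove the two generic statements when (8) fails.

**Choice of two modes.** Fix a finite pair $(B^\circ,\xi^\circ)$, together with $\varepsilon\in(0,1)$ and $N>0$. The supremum in (8) stays infinite when restricted to $j>n_0$, since only finitely many values of $j$ are discarded.

Given odd $j\le n'$, let $d$ be the least odd integer with $d\ge3$ and $dj\ge n'$. Then $dj\le3n'$ and $p_{dj}\le p_{n'}$, so
$$\frac{p_j}{d^2p_{dj}}\ge\frac19\,\frac{\omega_j^2p_j}{\omega_{n'}^2p_{n'}}.$$
We can thus fix $j>n_0$ and $n=dj$ such that
$$\sqrt{p_j/p_n}>6dN/\varepsilon.\tag{15}$$
For $g\ge0$, let $B^g$ be obtained from $B^\circ$ by setting $b_j=g/\sqrt{p_j}$ and $b_n=g/\sqrt{p_n}$. As $g\to0$, $B^g\to B^\circ$ and $\gamma$ stays bounded.

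**The saturation.** Fix $g>0$ with $\|B^g-B^\circ\|\le\varepsilon$. Lemma 3 applies with $\delta=1$ and $r$ large. Since $\|\zeta\|=r/\sqrt{p_j}$, (15) gives
$$\|\xi(T)\|\ge\frac r{3d\sqrt{p_n}}>N\|\zeta\|.$$
So the open set of those $B$ for which (6) fails with $k=N$ is dense. Intersecting these sets over all integers $N$ proves the first statement.

**The nonlinearity $\psi_*$.** Take $r=\varepsilon\sqrt{p_j}$ and $\xi_0=\xi^\circ+\zeta$, so that $\|\xi_0-\xi^\circ\|=\varepsilon$.

For $g=0$, the integrator and the modes up to $n_0$ form a finite-dimensional closed loop. It tends to zero by Theorem 1 with $\nu=0$. Meanwhile, the mode $j$ rotates freely and returns to its initial value at every multiple of $4$. Hence there is a time $T_0$ such that
$$\|\xi(T_0)-\zeta\|_V<\frac r{6d}.\tag{16}$$
By continuous dependence, (16) remains true for all small $g>0$.

Now take $a=1/l!$, $\delta=2/(l+1)!$ and $g=a/r$. For $l$ large, (14) and (16) hold, and $\|B^g-B^\circ\|\le\varepsilon$. Lemma 3 and the contraction property give $|\eta_n(T_0+T)|\ge r/(6d)$. By (15),
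$$\|\xi(T_0+T)\|\ge\frac{\varepsilon}{6d}\sqrt{\frac{p_j}{p_n}}>N .$$
Lemma 2 with $\rho=1$ completes the proof. ∎

### D. Two consequences for the saturation

The string satisfies (9), so item 2 of Theorem 2 applies to $\psi=\mathrm{sat}$. For $\theta>1$ and generic $b$, the origin is therefore globally asymptotically stable, although (6) fails. In particular, this stable closed loop is not dissipative for any equivalent Hilbert norm.

Also, the exponent $2$ in (10) cannot be lowered. Take the weights $p_l=\exp(-e^l)$, and let $d=3$ and $g=\varepsilon\sqrt{p_{3j}}$, so that $\|B^g-B^\circ\|\le2\varepsilon$. Let $r=a/g$, where $a$ is independent of $j$ and satisfies (14) with $\delta=1$. Lemma 3 gives
$$\|\zeta\|=\frac a{\varepsilon\sqrt{p_jp_{3j}}},\qquad\|\xi(T)\|\ge\frac a{9\varepsilon p_{3j}}.$$
For each $q\in[1,2)$, the ratio $\|\xi(T)\|/(\|\zeta\|+\|\zeta\|^q)$ tends to infinity with $j$. By the same category argument, (10) with exponent $q$ fails for generic $b$.

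## VI. Conclusion

Coercivity in the integral action design of [1] can be weakened but not removed. For the string with nonincreasing weights, condition (8) characterizes stability for all observable actuator profiles and all input nonlinearities, and it allows a loss of exactly one derivative. For skew-adjoint plants with a saturated input, global asymptotic stability for all weights and observable profiles is equivalent to a uniform spectral gap.

Two questions remain open. At the threshold $P=|A|^{-2}$, we obtain (6) and weak convergence for every input nonlinearity, but convergence in norm only under the hypotheses of item 2 of Theorem 2. Unbounded input operators have not been treated.
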